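\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{Auditing Against the Forecast:\\ Can Community-based Moderation Be Both Truthful and Right?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community Notes fits a latent-factor model to ratings so that a note's score reflects its helpfulness and not the leaning of the average rater. The statistical guarantees for this approach assume honest ratings. We determine whether any way of auditing raters can supply that honesty, in a Gaussian model where raters care about the published scores and can partly anticipate them. If the platform collects only ratings, none can. For every aggregation rule and every audit, the only viewpoint that a truthful mechanism can consistently estimate is the population mean. In an unbalanced population the worst-case error in helpfulness stays bounded away from zero for any number of raters and notes. As the range of noise levels widens, the best achievable error tends to that of a rescaled plain average. Even the mean viewpoint can be estimated only if the audit penalizes dissent. One more question on the ballot reverses these conclusions. If raters also report forecasts, an audit that tests each rater's residuals against the forecasts of the others makes inverse-variance weighting asymptotically truthful. It keeps the full efficiency of that estimator and, in the limit, treats all viewpoints alike.
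\end{abstract}

Crowdsourced moderation cannot simply average its ratings, because the people who volunteer to rate need not be ideologically balanced. X's Community Notes therefore splits each rating into a helpfulness term and a viewpoint term, and publishes a note on the strength of the first \cite{wojcik}. This is known as \emph{bridging}. The platform also audits its raters, granting standing to those it judges reliable.

Alimohammadi, Huang, Borgs and Chayes \cite{ahbc} showed that the audit can defeat the aggregation. They found that minority raters moved toward the majority after standing was tied to agreement with the outcome, and they showed that such conformity biases the helpfulness estimate. As a remedy they proposed weighting raters by the inverse of their residual variance. Their consistency and efficiency guarantees for this rule assume truthful reports, and they left open whether the rule induces them. Behind that lies a question about all rules: \textbf{can a platform obtain honest ratings, recover helpfulness, and leave dissent unpunished, all at once?}

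We show that with ratings alone the first two goals are already incompatible. The platform may use any aggregation rule and any rewards or penalties, however large. It may even know the distribution of viewpoints. If honest rating is an equilibrium, then the only viewpoint from which the platform can consistently score notes is that of the average rater. That is the outcome bridging was built to avoid.

The reason is that a rater has two kinds of influence. She can shift the viewpoint from which notes are scored, and she can pull individual scores toward her own idiosyncratic opinions. To score from any viewpoint other than the mean, the platform must give raters on one side more of the second kind. An audit can price both kinds correctly only if a rater's noise level also shifts the scoring viewpoint, and consistency forbids this. We turn the mismatch into an explicit profitable lie that leaves the distribution of the submitted ratings unchanged.

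The lie is assembled from the rater's forecast of how notes will be received. This raises a second question: \textbf{what if the platform asks for the forecasts too?} We show that all three goals can then be met asymptotically. The part of a note's reception that nobody anticipated reveals both how much a rater conforms and what her viewpoint is, whatever strategy she uses.

We thus make three contributions. (1) We prove a finite-sample impossibility theorem for all ratings-only mechanisms, sharp in the limit of widely varying noise and robust to approximate truthfulness. (2) We show that a penalty on dissent is unavoidable in that class. (3) We construct an audit based on forecasts under which inverse-variance weighting is asymptotically truthful and viewpoint-neutral.

\subsection*{Related Work}

The closest work after \cite{ahbc} is by Gamba, Ha, Romero and Schoenebeck \cite{gamba1,gamba2}. They show that a fitted factor model scores notes from a single viewpoint, which they call the \emph{anchor}. In \cite{gamba2}, preferences are determined by viewpoint alone and there are no rewards. The mean anchor is then manipulable, while the median anchor is strategyproof against faking a viewpoint. We allow raters to care about their idiosyncratic opinions and allow arbitrary audits. The conclusion reverses: the median becomes unattainable and only the mean survives. They also show that the neutral anchor is not identified by ratings. Our obstruction is a different one, since it holds when the platform has enough information to identify every anchor.

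Goyal, Arora and Goel \cite{goyal} propose another reweighting of raters, and report that residual variance varies strongly with viewpoint. Selvam et al.\ \cite{selvam} study coordinated attacks. They show that a note's intercept and factor can both be predicted from its text, which supports our assumption on forecasts. Estimation from agents who care about the estimate has been studied for regression \cite{dekel} and for the geometric median \cite{elmhamdi}.

Our lower bound uses the principle, due to Rochet \cite{rochet} and extended by Rahman \cite{rahman}, that transfers cannot deter a profitable deviation that is statistically undetectable. Integrability conditions also drive the impossibility theorem of Jehiel and Moldovanu \cite{jm} for multidimensional types. What we add is the deviation itself and the link between its profit and the error of an arbitrary estimator.

Our audit draws on several ideas. Correlated reports can enforce truthfulness \cite{cm,mpzj}. Respondents can be asked to predict one another \cite{prelec,palley}. Cheap shared signals undermine peer prediction \cite{gao}, and can be countered by conditioning on them \cite{ks} or, when the principal can sample them, by penalizing similarity to them \cite{yu}. In those peer-prediction settings agents have no stake in the aggregate. Ours do, and they are weighted according to private types that they can misrepresent.

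\section*{A Model of Strategic Rating}

\subsection*{Model}

There are $U\ge2$ raters and $N$ notes. For $x,y\in\R^N$ we write $\ip xy=N^{-1}\sum_n x_ny_n$ and $\|x\|^2=\ip xx$. Rater $u$ has a private type $\theta_u=(f_u,\sigma_u)$, consisting of a viewpoint and a noise level. Types are i.i.d.\ from a \emph{population} $Q$ on
\[
\Theta=[-1,1]\times[\slo,\shi],\qquad 0<\slo<\shi,\qquad L:=\shi^2-\slo^2 .
\]
Her evaluations of the notes form the vector
\[
r_u=i+f_u\,g+\sigma_u z_u ,
\]
where $i$ lists the helpfulness of the notes and $g$ their factors. This is a Gaussian version of the model in \cite{ahbc}, without rater intercepts or missing entries. Omitting these only helps the platform in our lower bounds.

Each note has an anticipated part $m=(m^i,m^g)$, of which rater $u$ sees a noisy \emph{forecast} $\tilde m_u$:
\[
i=m^i+\tau\zeta^i,\qquad g=m^g+\tau\zeta^g,\qquad \tilde m_u=(m^i+\nu\xi^i_u,\;m^g+\nu\xi^g_u).
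\]
Here $0<\tau<1$ and $\nu\ge0$. The vectors $m^i,m^g$ are $\mathcal N(0,(1-\tau^2)I)$, and the vectors $\zeta,\xi,z$ are standard Gaussian. All are independent of each other and of the types, so $i$ and $g$ are independent standard Gaussian vectors. In \cite{ahbc} a rater forecasts one number per note, the consensus. Here she also has some idea of which side the note favors. Both forecasts may be arbitrarily poor.

\subsubsection*{Mechanisms and raters' behavior}

In a \emph{ratings-only mechanism}, rater $u$ submits ratings $a_u\in\R^N$ and a declared type $\theta'_u$, which the platform may ignore. The platform publishes scores $T\in\R^N$ and assigns audit payoffs $P_u\in\R$, representing standing or any other reward. Both are arbitrary measurable, possibly randomized, functions of all submissions. We assume only that $\E\|T\|^2$ and $\E|P_u|$ are finite under honest reporting at the populations considered.

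\begin{definition}[Utility and truthfulness]
For a fixed $\lambda\ge0$, the utility of rater $u$ is
\begin{equation}\label{eq:utility}
-\frac U2\|T-r_u\|^2-\frac\lambda2\|a_u-r_u\|^2+P_u .
\end{equation}
A mechanism is \emph{$\varepsilon$-truthful} at $Q$ if, when the others report honestly, no rater can raise her expected utility by more than $\varepsilon$ using any randomized function of $(\theta_u,r_u,\tilde m_u)$. It is \emph{truthful} if $\varepsilon=0$.
\end{definition}

The last two terms of \eqref{eq:utility} are the taste for honesty and the audit in \cite{ahbc}. The first is the reason to want influence: a rater would like the scores to match her evaluations. The factor $U$ sets the units so that the stake of a rater with weight $1/U$ has order one.

For an anchor $\gamma\in[-1,1]$, the \emph{error} of a mechanism at $Q$ is
\[
\bigl(\E\|T-i-\gamma g\|^2\bigr)^{1/2},
\]
computed under honest reporting. Recovering helpfulness means $\gamma=0$. Plain averaging gives $\gamma=\mu$, where $\mu=\E f_u$. The case of a majority and a minority studied in \cite{ahbc} is $\mu\ne0$. If incentives are ignored, regressing ratings on declared viewpoints estimates every anchor with error $O(U^{-1/2})$.

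\subsection*{Results for Ratings-Only Mechanisms}

Fix a continuous positive density $p$ on $[-1,1]$ with mean $\mu$. Let $\cP(p)$ be the set of populations with viewpoint density $p$. Let $\cP^+(p)$ be the set of those whose viewpoint density lies between $p/2$ and $3p/2$. Mechanisms may depend on $p$ and on all parameters of the model. Proofs are in Appendix~\ref{app:lower}.

\subsubsection*{Only the mean viewpoint can be estimated}

\begin{theorem}\label{thm:main}
There are constants $K=K(p,\lambda)$ and $K'=K'(p,\lambda,\slo,\shi,\tau,\nu)$ such that the following hold for all $U$, $N$, $\gamma$ and every ratings-only mechanism.
\begin{enumerate}
\item[(a)] If the mechanism is truthful and has error at most $R$ at every $Q\in\cP(p)$, then
\[
|\gamma-\mu|\le\sqrt{1+\mu^2}\,R+K\sqrt{R/L}.
\]
\item[(b)] If it is $\varepsilon$-truthful and has error at most $R$ at every $Q\in\cP^+(p)$, then
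\[
|\gamma-\mu|\le\sqrt{1+\mu^2}\,R+K\sqrt{R/L}+K'\sqrt\varepsilon .
\]
\end{enumerate}
\end{theorem}

If $\gamma\neq\mu$, then $R+\varepsilon$ is bounded below by a positive constant that no amount of data reduces. So in an unbalanced population, a reweighted factorization that succeeds in recovering helpfulness cannot be made truthful by any audit. The same is true of the median anchor whenever it differs from the mean. The bound in (a) does not depend on the quality of the forecasts.

The matching upper bound is a plain average with a Groves-type \cite{groves} audit.

\begin{proposition}\label{prop:mean}
For $0<\alpha\le1$, let $T=\frac\alpha U\sum_ua_u$ and $P_u=-\frac{\alpha U}{2(U-\alpha)}\|a_u-T\|^2$. Then honest rating is a dominant strategy, and the squared error is at most $(1-\alpha)^2+(\alpha\mu-\gamma)^2+(\var f_u+\shi^2)/U$.
\end{proposition}

Taking $\alpha=1$ attains the mean anchor. Taking $\alpha=1/(1+\mu^2)$ estimates helpfulness with limiting error $|\mu|/\sqrt{1+\mu^2}$. By Theorem~\ref{thm:main}(a), every truthful mechanism has worst-case error at least
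\[
\frac{|\mu|}{\sqrt{1+\mu^2}}-O(L^{-1/2}).
\]
When noise levels can vary widely, truthfulness therefore removes the entire advantage of factorization over averaging each note's ratings.

The class $\cP(p)$ lets noise depend on viewpoint, as it does in the data \cite{goyal}. For Gaussian viewpoints the obstruction is present even under independence, with a bound that is free of $\lambda$.

\begin{theorem}\label{thm:gauss}
Let viewpoints range over $\R$, and fix $\mu\in\R$ and $v>0$. Suppose a ratings-only mechanism is truthful and has error at most $R$ at every population in which $f_u\sim\mathcal N(\mu,v)$ is independent of $\sigma_u\in[\slo,\shi]$. Then
\[
R\ge\frac{|\gamma-\mu|}{\sqrt{1+\mu^2}+4v/L}.
\]
\end{theorem}

\subsubsection*{Every audit must penalize dissent}

The audit in Proposition~\ref{prop:mean} charges for distance from the consensus. We now show that this feature is forced. Let $\Pi_Q(f,\sigma)=U^{-1}\sum_u\E[P_u\mid\theta_u=(f,\sigma)]$ be the expected audit payoff of an honest rater.

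\begin{theorem}\label{thm:audit}
Let $q$ be a continuous positive density on $\Theta$ with mean viewpoint $\mu$, and let $b$ be smooth with compact support in the interior of $\Theta$. Choose $h>0$ so that the densities
\[
q_{s,t}=q+s\,\partial_fb+t\,\bigl(\partial_f(fb)+\partial_\sigma(\sigma b)\bigr),\qquad |s|,|t|\le h,
\]
are positive. Suppose that at each of these populations a ratings-only mechanism is truthful and has error at most $R$ for the anchor equal to that population's mean viewpoint. Let $\bar\Pi$ be the average of $\Pi_{q_{s,t}}$ over $(s,t)\in[-h,h]^2$. Then
\[
\Bigl|\int\Bigl(\bar\Pi(f,\sigma)+\tfrac12(f-\mu)^2\Bigr)\,\partial_fb\;df\,d\sigma\Bigr|\le\frac{2R+R^2}{h}.
\]
\end{theorem}

In this averaged sense, as $R\to0$ an honest rater must be charged $\frac12(f-\mu)^2$ plus a term that does not depend on her viewpoint. Call a sequence of mechanisms \emph{viewpoint-neutral} on a class if $\Pi_Q(f,\sigma)-\Pi_Q(f',\sigma)\to0$ uniformly over $f,f',\sigma$ and the class.

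\begin{corollary}\label{cor:neutral}
Let the anchor be any function of the viewpoint density. No sequence of ratings-only mechanisms is truthful and viewpoint-neutral on $\cP^+(p)$ with error tending uniformly to zero. In particular, none is truthful and uniformly consistent without an audit.
\end{corollary}

\section*{Auditing Against the Forecast}

We now let each rater submit her forecast along with $a_u$ and $\theta'_u\in\Theta$. Fix $\gamma$ and a lower bound $v_0>0$ on the variance of viewpoints. Call a set $S$ of raters \emph{diverse} if
\[
J_S:=\sum_{v\in S}\frac{x_vx_v^\top}{\sigma_v'^2}\succeq\frac{v_0U}{4\shi^2}\,I,\qquad x_v=(1,f'_v)^\top .
\]
The mechanism has two stages.

\medskip\noindent\textbf{Aggregation.} Compute the inverse-variance fit
\[
(\hat i,\hat g)=\arg\min_{i,g}\sum_u\frac{\|a_u-i-f'_ug\|^2}{\sigma_u'^2}
\]
and publish $T=\hat i+\gamma\hat g$. If the set of all raters is not diverse, publish $T=0$.

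\medskip\noindent\textbf{Audit of rater $u$.} If the other raters are not diverse, set $P_u=0$. Otherwise:
\begin{enumerate}
\item \textbf{Leave her out.} Let $(\tilde i,\tilde g)$ be the same fit without $u$, and let $(\bar m^i,\bar m^g)$ be the average forecast of the others.
\item \textbf{Test her residual.} With $\tilde e=a_u-\tilde i-f'_u\tilde g$, compute
\[
V_u=\bigl|\|\tilde e\|^2-\sigma_u'^2\bigr|+|\ip{\tilde e}{\tilde i}|+|\ip{\tilde e}{\tilde g}|+|\ip{\tilde e}{\bar m^i}|+|\ip{\tilde e}{\bar m^g}| .
\]
\item \textbf{Score her.} Set $P_u=-K_1\sigma_u'^2-K_2V_u$.
\end{enumerate}

The term $-K_1\sigma_u'^2$ rewards stable residuals, as proposed in \cite{ahbc}. The first three terms of $V_u$ check that her ratings fit the type she declared. The last two check that she did not obtain this fit by borrowing from what everyone anticipated.

\begin{theorem}\label{thm:forecast}
There are constants $K_1,K_2,K$, depending only on $v_0,\slo,\shi,\tau,\nu$, with the following properties. Let $\varepsilon=K(N^{-1/2}+U^{-1})$. For all $U,N,\gamma,\lambda$ and every population on $\Theta$ with $\var f_u\ge v_0$:
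\begin{enumerate}
\item[(a)] The mechanism is $\varepsilon$-truthful. More precisely, when the others are honest, the gain from any strategy is at most $\varepsilon-\E\min\{1,\|a_u-r_u\|^2\}$.
\item[(b)] Under honest reporting, except on a set of type profiles of probability at most $Ke^{-U/K}$, each $T_n$ is the minimum-variance unbiased estimator of $i_n+\gamma g_n$ from the ratings with all types known. The error is at most $KU^{-1/2}$.
\item[(c)] $|\Pi_Q(f,\sigma)+K_1\sigma^2|\le\varepsilon$ for all $(f,\sigma)$.
\end{enumerate}
\end{theorem}

The hypothesis covers all of $\cP^+(p)$, with $v_0$ equal to half the variance of $p$. Theorems~\ref{thm:main}(b) and~\ref{thm:forecast} thus concern the same populations, the same raters and the same notion of equilibrium. For $\gamma\ne\mu$, the sum of the error and the gain from lying is bounded away from zero without forecasts, and tends to zero with them. The forecasts never enter the published score, and they could not replace the ratings, since they miss the component $\tau\zeta^i$ of helpfulness.

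\section*{Conclusion}

When raters care about outcomes and can partly foresee them, no function of the ratings gives an audit under which bridging is truthful. A platform that collects only ratings and wants them honest must settle for the average rater's viewpoint, and must charge dissenters for their distance from it. Both restrictions come from information that raters hold and the platform lacks. Once the platform collects their forecasts, it can distinguish a reliable rater from a conforming one, and rewarding stable residuals works as intended.

\appendix

\section{Guide to the Appendix}

Appendix~\ref{app:lower} treats ratings-only mechanisms. It begins with three lemmas, then proves Theorem~\ref{thm:main}, Proposition~\ref{prop:mean}, Theorems~\ref{thm:gauss} and~\ref{thm:audit}, and Corollary~\ref{cor:neutral}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:forecast} and can be read on its own. It closes with a discussion of the scope of the results.

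\section{Theory Appendix}\label{app:lower}

\subsection{Notation and Basic Lemmas}

Fix a ratings-only mechanism and a population $Q$, and put $D=T-i$. Under honest reporting, for $\theta=(f,\sigma)$, define
\begin{align*}
A_u(\theta)&=\tfrac U2\,\E[\|D\|^2\mid\theta_u=\theta], & B_u(\theta)&=U\,\E[\ip Dg\mid\theta_u=\theta],\\
C_u(\theta)&=U\,\E[\ip D{z_u}\mid\theta_u=\theta], & \Pi_u(\theta)&=\E[P_u\mid\theta_u=\theta].
\end{align*}
Let $A,B,C,\Pi$ be the averages over $u$. They depend on $Q$ and are $Q$-integrable. The functions $B$ and $C$ are the two kinds of influence described in the introduction. Put
\[
W=\Pi-A+fB+\sigma C,\qquad w=C/\sigma,\qquad \alpha(Q)=\E\ip Ti,\qquad c(Q)=\E\ip Tg=\E\ip Dg .
\]
Suppose $Q_t$ has density $q_t$, and both $q_t$ and $|\partial_tq_t|$ are at most a constant times the density of a population with $\E\|T\|^2<\infty$. Differentiating $\prod_uq_t(\theta_u)$ under the integral gives
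\begin{equation}\label{eq:deriv}
\frac{d}{dt}c(Q_t)=\int B\,\partial_tq_t,\qquad \frac d{dt}\,\tfrac12\E_{Q_t}\|D\|^2=\int A\,\partial_tq_t ,
\end{equation}
where $A$ and $B$ are evaluated at $Q_t$.

\paragraph{Imitation.} A rater \emph{imitates $\theta'=(f',\sigma')$ with correlation $\varrho$} if she declares $\theta'$ and submits $i+f'g+\sigma'z'$, where $z'$ has the following property. Given her type, the coordinates of $(z_u,z')$ are i.i.d.\ standard bivariate normal with correlation $\varrho$, and are independent of $i$, $g$ and the other raters' types and vectors $z_v$.

\begin{lemma}\label{lem:imitate}
Let $\mathcal K\subset\R\times(0,\infty)$ be compact. There are $d_0,K_0>0$ and $\varrho_0<1$, depending only on $\mathcal K,\tau,\nu$, such that a rater of type $\theta\in\mathcal K$ can imitate
\begin{enumerate}
\item[(i)] any $\theta'\in\mathcal K$ with $|\theta'-\theta|\le d_0$, with correlation at least $1-K_0|\theta'-\theta|^2$;
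\item[(ii)] her own type, with correlation $\varrho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(y^i,y^g)=\tilde m_u/(1-\tau^2)$. The errors $y^i-i$ and $y^g-g$ are uncorrelated with each other, with $(i,g)$ and with every $z_v$. Being jointly Gaussian, they are independent of each other and of these vectors. Let $\nu_*^2$ be their variance per coordinate. For any $\rho$ the rater can compute
\[
\rho r_u+(1-\rho)y^i+(f'-\rho f)y^g
=i+f'g+\bigl[\rho\sigma z_u+(1-\rho)(y^i-i)+(f'-\rho f)(y^g-g)\bigr].
\]
The bracket has variance $F(\rho)=\rho^2\sigma^2+\nu_*^2[(1-\rho)^2+(f'-\rho f)^2]$ per coordinate. Let $d=|\theta'-\theta|$. Uniformly on $\mathcal K$, we have $F(1)=\sigma'^2+O(d)$, and $F'(\rho)\ge\sigma^2$ when $|\rho-1|$ and $d$ are small. So for small $d$ the equation $F(\rho)=\sigma'^2$ has a root $\rho=1+O(d)$. The correlation is then $\varrho=\rho\sigma/\sigma'>0$, and
\[
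1-\varrho^2=\nu_*^2\bigl[(1-\rho)^2+(f'-\rho f)^2\bigr]/\sigma'^2=O(d^2).
\]
For (ii), take $f'=f$ and $\rho=\varrho_0$ slightly below $1$. Then $F(\varrho_0)<\sigma^2$, and she adds independent Gaussian noise of variance $\sigma^2-F(\varrho_0)$.
\end{proof}

When rater $u$ imitates $\theta'$, the joint law of $i,g,z'$ and all submissions is what it would be if she were honest with type $\theta'$. This is where we use that the others do not submit forecasts. The vector $z_u-\varrho z'$ is centered and independent of all of these. Expanding \eqref{eq:utility}, her expected utility is
\[
\Pi_u(\theta')-A_u(\theta')+fB_u(\theta')+\varrho\sigma C_u(\theta')-\tfrac\lambda2|\theta-\theta'|^2-\lambda(1-\varrho)\sigma\sigma'-\tfrac U2(f^2+\sigma^2).
\]
Subtract her honest utility and average over $u$. The gain from the imitation is
\begin{equation}\label{eq:gain}
W(\theta')-W(\theta)+(f-f')B(\theta')+(\sigma-\sigma')C(\theta')-(1-\varrho)\sigma\sigma'\bigl(w(\theta')+\lambda\bigr)-\tfrac\lambda2|\theta-\theta'|^2 .
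\end{equation}
Under $\varepsilon$-truthfulness, the expectation of \eqref{eq:gain} is at most $\varepsilon$ for every randomized rule that chooses an imitation as a function of $\theta$. For the imitations in Lemma~\ref{lem:imitate}(i), the last two terms are $O(|\theta-\theta'|^2(1+|w(\theta')|))$.

\paragraph{Weights.} The next lemma shows that $w$ acts as a rater's weight, however nonlinear the mechanism is.

\begin{lemma}\label{lem:weights}
We have $\alpha(Q)=\E_Q[w]$ and $c(Q)=\E_Q[fw]$. If the error at $Q$ is at most $R$, then for every real $\mu$,
\begin{equation}\label{eq:bessel}
|c-\gamma|\le R,\qquad |c-\mu\alpha-(\gamma-\mu)|\le\sqrt{1+\mu^2}\,R .
\end{equation}
If also $Q$ is supported on $\Theta$ and the mechanism is $\varepsilon$-truthful at $Q$, then
\[
\E_Q|w|\le1+R+2\lambda+\frac{2\varepsilon}{(1-\varrho_0)\slo^2}.
\]
\end{lemma}

\begin{proof}
Given the types, the Gaussian vectors $i-\sum_uz_u/\sigma_u$ and $g-\sum_uf_uz_u/\sigma_u$ are uncorrelated with every $r_v$. They are therefore independent of $T$. Taking expected inner products with $T$, and using $\E\ip i{z_u}=0$, gives the two identities.

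The vectors $i$ and $g$ are orthonormal for $\E\ip\cdot\cdot$. Bessel's inequality gives $(\alpha-1)^2+(c-\gamma)^2\le R^2$, which implies \eqref{eq:bessel}.

Finally, let the types with $w<-\lambda$ use Lemma~\ref{lem:imitate}(ii). By \eqref{eq:gain}, $(1-\varrho_0)\E_Q[\sigma^2(w+\lambda)_-]\le\varepsilon$. Now use $|w|\le w+2\lambda+2(w+\lambda)_-$ and $\E_Q[w]\le1+R$.
\end{proof}

\begin{lemma}\label{lem:envelope}
Suppose the mechanism is truthful at $Q$, and $Q$ has a Lebesgue density $q$ that is continuous and positive on an open set $O$. Then for every $b\in C_c^\infty(O)$,
\begin{equation}\label{eq:envelope}
\int W\partial_fb=-\int Bb,\qquad \int W\partial_\sigma b=-\int Cb,\qquad \int B\,\partial_\sigma b=\int C\,\partial_fb .
\end{equation}
\end{lemma}

\begin{proof}
For the first two identities we may assume $b\ge0$, by linearity. Fix a unit vector $e\in\R^2$ and $\delta>0$ with $\delta b\le q$. For small $|\eta|$, let type $\theta$ imitate $\theta+\eta e$ with probability $\delta b(\theta)/q(\theta)$. The functions $W,B,C$ are locally integrable on $O$. By \eqref{eq:gain} and a change of variables,
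\[
\int W(\theta)\bigl[b(\theta-\eta e)-b(\theta)\bigr]d\theta-\eta\int b(\theta-\eta e)\;e\cdot(B,C)(\theta)\,d\theta\le O(\eta^2).
\]
Divide by $\eta$ and let $\eta\to0$ from each side. This gives the first two identities. Apply them to $\partial_\sigma b$ and $\partial_fb$ respectively to get the third.
\end{proof}

\subsection{An Undetectable Lie (Proof of Theorem~\ref{thm:main})}

Put $\Delta=|\gamma-\mu|\le2$ and $s=\operatorname{sign}(\gamma-\mu)$. We may assume $\Delta>0$ and $R\le2$. In (b) we may assume $\varepsilon>0$, since $\cP(p)\subset\cP^+(p)$. By enlarging $K'$ we may also assume that $\varepsilon$ is below a threshold depending on the same parameters as $K'$. The value of $K'$ may change from line to line.

\paragraph{Step 1: Place the population on a disk.}
Let $\beta(f)=\int_f^1(x-\mu)p(x)\,dx$. This function vanishes at $\pm1$, increases strictly up to $\beta_0=\beta(\mu)$, and then decreases strictly. So there is a unique increasing homeomorphism $\varphi$ of $[-1,1]$ with $\varphi(0)=\mu$ and
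\[
\beta(\varphi(x))=\beta_0(1-x^2)^{3/2}.
\]
Since $p$ is bounded above and away from zero, $\beta_0-\beta(f)\asymp(f-\mu)^2$. Also $1-(1-x^2)^{3/2}\asymp x^2$. Hence the function
\[
q_0(x)=\frac{\kappa x}{\varphi(x)-\mu},\qquad\kappa=\frac{3\pi\beta_0}2,
\]
is bounded above and away from zero on $x\neq0$. Differentiating the equation for $\varphi$ at $0<|x|<1$ gives
\begin{equation}\label{eq:phi}
p(\varphi(x))\,\varphi'(x)=q_0(x)\cdot\tfrac2\pi\sqrt{1-x^2}.
\end{equation}
So $\varphi$ is Lipschitz, with constant $\Lambda$ say. Put $\delta=\frac12\inf q_0$ and $h_0=\delta/\Lambda$. These constants depend only on $p$.

Let $\E_\circ$ denote integration against the uniform probability measure on the unit disk. Identify a point $\omega=(x,y)$ of the disk with the type given by
\[
f=\varphi(x),\qquad\sigma^2=\tfrac12(\slo^2+\shi^2)+\tfrac L2\,y .
\]
This map into $\Theta$ is injective and Lipschitz. Under $\E_\circ$ the coordinate $x$ has density $\frac2\pi\sqrt{1-x^2}$. So by \eqref{eq:phi}, the population with density $q_0$ relative to the uniform measure belongs to $\cP(p)$.

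\paragraph{Step 2: Choose a path of populations.}
Let $S_\eta(x,y)=(x\cos\eta+y\sin\eta,\;y\cos\eta-x\sin\eta)$, and define
\[
\psi_\eta(\omega)=\frac{f(S_\eta\omega)-f(\omega)}\eta\quad(\eta\ne0),\qquad\psi_0(\omega)=y\,\varphi'(x).
\]
Each of these functions is bounded by $\Lambda$ and has $\E_\circ$-mean zero. Moreover $\psi_\eta\to\psi_0$ almost everywhere as $\eta\to0$. In case (a) take $\psi=\psi_0$. In case (b) take $\psi=\psi_\eta$ with $\eta=-s\sqrt\varepsilon$.

For $|t|\le h_0$, let $Q_t$ have density $q_t=q_0+t\psi$. Then $\delta\le q_0/2\le q_t\le3q_0/2$, so $Q_t\in\cP^+(p)$. In case (a) we even have $Q_t\in\cP(p)$, because $\psi_0$ is odd in $y$. Write $c(t)=c(Q_t)$ and $\alpha(t)=\alpha(Q_t)$. By \eqref{eq:deriv} and Lemma~\ref{lem:weights}, for small $\varepsilon$,
\begin{equation}\label{eq:path}
c'(t)=\E_\circ[\psi B],\qquad \E_\circ|w|\le(4+2\lambda)/\delta .
\end{equation}

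\paragraph{Step 3: Rotate the disk.}
Fix $t$ and a small angle $\eta$. Consider the following strategy. A rater whose type is the point $S_\eta\omega$ imitates $\omega$ as in Lemma~\ref{lem:imitate}(i) with probability $\delta/q_t(S_\eta\omega)$, and is honest otherwise. The types that lie are distributed as $\delta$ times the uniform measure. By rotation invariance, so are the types they imitate. The two $W$ terms in \eqref{eq:gain} therefore cancel in expectation, and the audit disappears with them.

Uniformly on the disk, $\sigma(S_\eta\omega)-\sigma(\omega)=-\eta Lx/(4\sigma(\omega))+O(\eta^2)$. Using \eqref{eq:path} to bound the second-order terms in \eqref{eq:gain}, we obtain
\[
\eta\Bigl(\E_\circ[\psi_\eta B]-\frac L4\,\E_\circ[xw]\Bigr)\le\frac\varepsilon\delta+K'\eta^2 .
\]
In case (b), take $\eta=-s\sqrt\varepsilon$, so that $\psi_\eta=\psi$. In case (a), where $\varepsilon=0$, divide by $|\eta|$ and let $\eta\to0$ with sign $-s$. Then $\E_\circ[\psi_\eta B]\to\E_\circ[\psi B]$ by dominated convergence. In both cases,
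\begin{equation}\label{eq:drift}
s\,c'(t)\ge\frac L4\,s\,\E_\circ[xw]-K'\sqrt\varepsilon .
\end{equation}

\paragraph{Step 4: The anchor must drift.}
Since $\kappa x=q_0\,(f-\mu)$ and $q_0=q_t-t\psi$, Lemma~\ref{lem:weights} gives
\[
\kappa\,\E_\circ[xw]=c(t)-\mu\alpha(t)-t\,\E_\circ[\psi\,(f-\mu)\,w].
\]
By \eqref{eq:path}, the last expectation is at most $M:=2\Lambda(4+2\lambda)/\delta$ in absolute value. With \eqref{eq:bessel} and \eqref{eq:drift} this yields
\[
s\,c'(t)\ge\frac L{4\kappa}\Bigl(\Delta-\sqrt{1+\mu^2}\,R-M|t|\Bigr)-K'\sqrt\varepsilon .
\]
On the other hand, $|c(h)-c(-h)|\le2R$ by \eqref{eq:bessel}. Integrating over $[-h,h]$ gives
\[
\Delta\le\sqrt{1+\mu^2}\,R+Mh+\frac{4\kappa R}{Lh}+K'\sqrt\varepsilon\qquad(0<h\le h_0).
\]
If $R=0$, let $h\to0$. If $0<\sqrt{R/L}\le h_0$, take $h=\sqrt{R/L}$. Otherwise $\Delta\le2\le(2/h_0)\sqrt{R/L}$. Both parts follow with $K=\max\{M+4\kappa,\,2/h_0\}$. \qed

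\subsection{The Plain Average (Proof of Proposition~\ref{prop:mean})}

For any fixed reports of the others, the gradient of \eqref{eq:utility} in $a_u$, with respect to $\ip\cdot\cdot$, is
\[
-\alpha(T-r_u)-\lambda(a_u-r_u)-\alpha(a_u-T)=-(\alpha+\lambda)(a_u-r_u).
\]
So $a_u=r_u$ is the unique maximizer. Under honest reporting, with $\bar f=U^{-1}\sum_uf_u$,
\[
T-i-\gamma g=(\alpha-1)i+(\alpha\bar f-\gamma)g+\frac\alpha U\sum_u\sigma_uz_u .
\]
The three terms are uncorrelated, which gives the error bound. \qed

\subsection{Gaussian Viewpoints (Proof of Theorem~\ref{thm:gauss})}

Let $\phi$ be the $\mathcal N(\mu,v)$ density. Fix $0<\ell<L$ and a smooth probability density $\chi$ on $\R$ that is positive exactly on $(0,\ell)$. For $t\in[\slo^2,\shi^2-\ell]$, put
\[
b(f,\sigma)=\phi(f)\,\chi(\sigma^2-t),\qquad q_t=2\sigma b .
\]
Each $q_t$ is the density of a population in the class, and increasing $t$ adds the same amount to every rater's noise variance. Direct differentiation gives
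\[
\partial_tq_t=-\partial_\sigma b,\qquad\partial_fb=-\frac{f-\mu}{2v\sigma}\,q_t .
\]
Both $q_t$ and $|\partial_tq_t|$ are at most a constant times the density of the population in the class with $\sigma$ uniform. So \eqref{eq:deriv} applies, and $B\,\partial_\sigma b$ is integrable. The function $C\,\partial_fb$ is integrable by Cauchy--Schwarz.

The last identity in \eqref{eq:envelope} holds for this $b$. To see this, take smooth functions $G_k$ that vanish near $0$ and satisfy $0\le G_k'\le1$ and $G_k'\to1$ on $(0,\infty)$. Then $G_k(b)$ has compact support in $O=\{b>0\}$. Apply Lemma~\ref{lem:envelope} to $G_k(b)$ and pass to the limit by dominated convergence. Together with Lemma~\ref{lem:weights}, this gives the exact identity
\[
c'(t)=-\int B\,\partial_\sigma b=-\int C\,\partial_fb=\frac{c(t)-\mu\alpha(t)}{2v}.
\]
Integrate over $t$ and use \eqref{eq:bessel} to get
\[
2R\ge\frac{L-\ell}{2v}\Bigl(|\gamma-\mu|-\sqrt{1+\mu^2}\,R\Bigr).
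\]
Letting $\ell\to0$ proves the theorem. \qed

\subsection{The Penalty on Dissent (Proofs of Theorem~\ref{thm:audit} and Corollary~\ref{cor:neutral})}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
At each $q_{s,t}$ we have $\Pi=W+A-fB-\sigma C$. Apply the first identity of \eqref{eq:envelope} to $b$ and the third to $\sigma b$. Then use \eqref{eq:deriv}:
\[
\int\Pi\,\partial_fb=\int A\,\partial_fb-\int B\,\bigl(\partial_f(fb)+\partial_\sigma(\sigma b)\bigr)=\partial_s\,\tfrac12\E\|D\|^2-\partial_t\,c .
\]
The mean viewpoint of $q_{s,t}$ is $\mu_{s,t}=\mu-s\int b-t\int fb$. The error bound gives
\[
|c-\mu_{s,t}|\le R,\qquad\bigl|\tfrac12\E\|D\|^2-\tfrac12\mu_{s,t}^2\bigr|\le R+\tfrac12R^2 .
\]
Average over $[-h,h]^2$, integrating each derivative in its own variable. Up to an error of $(2R+R^2)/h$, the quantity $\int\bar\Pi\,\partial_fb$ equals the average of $\partial_s(\mu_{s,t}^2/2)-\partial_t\mu_{s,t}$. That average is
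\[
-\mu\int b+\int fb=-\int\tfrac12(f-\mu)^2\,\partial_fb. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neutral}]
Suppose such a sequence exists. For each continuous density $p'$ between $p/2$ and $3p/2$ we have $\cP(p')\subset\cP^+(p)$. Theorem~\ref{thm:main}(a) then forces the anchor at $p'$ to be the mean of $p'$. Apply Theorem~\ref{thm:audit} with $q(f,\sigma)=p(f)/(\shi-\slo)$ and some $b$ with $\int(f-\mu)b\ne0$. Take $h$ small enough that every $q_{s,t}$ lies in $\cP^+(p)$. Neutrality gives $\int\bar\Pi\,\partial_fb\to0$. Since $R\to0$, the theorem gives $\int(f-\mu)b=0$, a contradiction.
\end{proof}

\section{Incentive Guarantee for the Forecast Audit}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:forecast}}

Implied constants depend only on $v_0,\slo,\shi,\tau,\nu$. Fix a rater $u$, let the others be honest, and drop the subscript $u$.

\paragraph{Step 1: Discard degenerate profiles.}
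The matrix $\E[x_vx_v^\top]$ has determinant $\var f_v\ge v_0$ and trace at most $2$. Hence $\E[x_vx_v^\top/\sigma_v^2]\succeq v_0I/(2\shi^2)$. Let $G$ be the event that the other raters are diverse. Hoeffding's inequality, applied entrywise, gives $\Pr(G^c)\le Ke^{-U/K}$.

On $G^c$ every strategy has utility at most $0$. Honesty has expected utility at least $-O(U)$ given the types, since $T$ is either $0$ or the fit from a diverse set. So $G^c$ contributes only $O(1/U)$ to the inequality in (a). Until Step 5, condition on a type profile in $G$. The full set of raters is then diverse whatever $u$ declares.

\paragraph{Step 2: Remove the estimation error.}
Let $\E'$ denote expectation conditional on all types, on $m$, and on everything $u$ knows, including her randomization. Her submission $(\theta',a)$ is fixed under $\E'$. Her submitted forecast does not affect her utility.

Let $\Gamma$ be the largest absolute deviation from its mean of an inner product between two, not necessarily distinct, of the vectors $m^i,m^g,\zeta^i,\zeta^g,z$. Then $\E\Gamma=O(N^{-1/2})$. Put
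\[
Z=\E'V+\E'\Gamma+1/U,\qquad e=a-i-f'g .
\]
The errors $\tilde i-i$ and $\tilde g-g$ are linear in the others' $z_v$. They are centered, with variance $O(1/U)$ per coordinate. The error $\bar m-m$ is centered and linear in the others' $\xi_v$. Under $\E'$ these two groups of errors are independent of each other and of $(i,g,z)$. Therefore
\begin{gather*}
\E'\|\tilde e\|^2=\E'\|e\|^2+O(1/U),\\
\E'\ip{\tilde e}{\tilde i}=\E'\ip ei+O(1/U),\qquad\E'\ip{\tilde e}{\bar m^i}=\E'\ip e{m^i},
\end{gather*}
and the last two identities also hold with $g$ in place of $i$. Since $\tau\zeta^i=i-m^i$ and $\tau\zeta^g=g-m^g$, the definition of $V$ gives
\begin{equation}\label{eq:tests}
\E'\|e\|^2=\sigma'^2+O(Z),\qquad |\E'\ip eg|+|\E'\ip e{\zeta^i}|+|\E'\ip e{\zeta^g}|=O(Z).
\end{equation}

\paragraph{Step 3: The unanticipated part reveals her type.}
The conditioning involves $(\zeta^i,\zeta^g,z)$ only through
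\[
d=r-m^i-fm^g=\tau\zeta^i+f\tau\zeta^g+\sigma z .
\]
Let $v_d=\tau^2(1+f^2)+\sigma^2$. Gaussian conditioning gives $\E'\zeta^i=\tau d/v_d$, $\E'\zeta^g=f\tau d/v_d$ and $\E'z=\sigma d/v_d$. Thus for every strategy, the single number $\rho=\ip ad/v_d$ satisfies
\[
\E'\ip a{\zeta^i}=\tau\rho,\qquad\E'\ip a{\zeta^g}=\tau f\rho,\qquad\E'\ip az=\sigma\rho .
\]
This number plays the role of the weight on the private signal in \cite{ahbc}. Subtracting $i+f'g$ from $a$, we get
\[
\E'\ip e{\zeta^i}=\tau(\rho-1)+O(Z),\quad \E'\ip e{\zeta^g}=\tau(f\rho-f')+O(Z),\quad \E'\ip ez=\sigma\rho+O(Z).
\]
Comparing with \eqref{eq:tests} shows that $\rho=1+O(Z)$, and hence
\begin{equation}\label{eq:type}
f'=f+O(Z),\qquad\E'\ip ez=\sigma+O(Z).
\end{equation}
Let $X=\E'\|e-\sigma z\|^2\ge0$. Expanding the square and using \eqref{eq:tests} and \eqref{eq:type} gives the first part of
\begin{equation}\label{eq:X}
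\sigma'^2-\sigma^2=X+O(Z),\qquad\|a-r\|^2\le2X+O(Z).
\end{equation}
The second part follows from $a-r=(e-\sigma z)+(f'-f)g$, together with $|f'-f|\le\min\{2,O(Z)\}$ and $\E'\|g\|^2=1+O(Z)$.

\paragraph{Step 4: Bound her influence on the scores.}
Let $T_0=\tilde i+\gamma\tilde g$ and $x=(1,f')^\top$, and let $J$ be the matrix $J_S$ of the other raters. The rank-one update formula for least squares gives
\[
T=T_0+\frac{H(\theta')}U\,\tilde e,\qquad H(\theta')=\frac{U\,(1,\gamma)J^{-1}x}{\sigma'^2+x^\top J^{-1}x}.
\]
On $G$ the function $H$ is bounded and Lipschitz on $\Theta$, with constants $O(1)$. We have
\[
-\tfrac U2\|T-r\|^2=-\tfrac U2\|T_0-r\|^2+H(\theta')\ip{\tilde e}{r-T_0}-\frac{H(\theta')^2}{2U}\|\tilde e\|^2 .
\]
The last term has conditional expectation $O((1+Z)/U)=O(Z)$. By the independence in Step 2, and by \eqref{eq:tests} and \eqref{eq:type},
\[
\E'\ip{\tilde e}{r-T_0}=\E'\ip e{(f-\gamma)g+\sigma z}+O(1/U)=\sigma^2+O(Z).
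\]
Her conditional expected utility is therefore
\begin{equation}\label{eq:payoff}
-\tfrac U2\E'\|T_0-r\|^2+H(\theta')\sigma^2-K_1\sigma'^2-K_2\E'V-\tfrac\lambda2\|a-r\|^2+O(Z),
\end{equation}
where the implied constant does not depend on $K_1$ or $K_2$.

\paragraph{Step 5: Compare with honesty.}
Let $Y=-\frac U2\E'\|T_0-r\|^2+H(\theta)\sigma^2-K_1\sigma^2$, which does not depend on her strategy. By \eqref{eq:type} and \eqref{eq:X}, there is a constant $K_3$ with $(H(\theta')-H(\theta))\sigma^2\le K_3X+O(Z)$. Choose $K_1=K_3+2$. By \eqref{eq:X}, the quantity \eqref{eq:payoff} is at most
\[
Y-2X+O(Z)-K_2\E'V\le Y-\|a-r\|^2+K_4Z-K_2\E'V
\]
for a constant $K_4$ that does not depend on $K_2$. Choose $K_2=K_4$. Then every strategy has conditional expected utility at most
\[
Y-\|a-r\|^2+K_4(\E'\Gamma+1/U).
\]
Under honesty, \eqref{eq:payoff} equals $Y+O(Z)$, and $\tilde e=\sigma z-(\tilde i-i)-f(\tilde g-g)$. Given the types, each of the five terms of $V$ is then the absolute value of an average of $N$ i.i.d.\ variables with mean $O(1/U)$ and variance $O(1)$. So, on $G$,
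\begin{equation}\label{eq:honest}
\E[V\mid\text{types}]=O(N^{-1/2}+U^{-1}).
\end{equation}
Taking expectations and adding the contribution of $G^c$ proves (a). Part (c) follows from \eqref{eq:honest} and the bound on $\Pr(G^c)$, since $G$ is independent of $\theta_u$.

For (b), suppose that all raters are honest and diverse. Then $T_n$ is the generalized least-squares estimator of $i_n+\gamma g_n$ in a Gaussian linear model with known variances, so it has minimum variance among unbiased estimators. That variance is $(1,\gamma)J_{[U]}^{-1}(1,\gamma)^\top=O(1/U)$. The remaining profiles have probability at most $Ke^{-U/K}$, and on them the conditional squared error is $1+\gamma^2$. \qed

\subsection{Discussion of the Results}

The lower bounds need raters to care about the idiosyncratic part of their evaluations, but any positive share suffices. Suppose a rater's ideal score is $i+fg+k\sigma z$ for some $k>0$. Then $C$ and $w$ are multiplied by $k$ in \eqref{eq:gain}, including inside $W$, and the proof of Theorem~\ref{thm:main} goes through with constants that also depend on $k$. The lower bounds also use a continuum of viewpoints. They concern equilibria in which ratings are honest, and do not cover schemes that decode deliberately distorted ratings.

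Theorem~\ref{thm:forecast} gives an approximate equilibrium, and raters in it are indifferent about the forecasts they submit. We do not claim that the equilibrium is unique or that it resists coalitions. The theorem is proved for complete, real-valued ratings from raters who know their own types. Extending it to discrete ratings and to raters who choose which notes to rate remains open.

\end{document}
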